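\documentclass[12pt]{article}
\usepackage[hmargin=2cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\Deff}{\mathscr{D}^{\mathrm{eff}}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\prBPE}{\mathsf{prBPE}}
\newcommand{\LB}{\mathsf{LB}}
\newcommand{\LBio}{\mathsf{LB}_{\mathrm{io}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\Heavy}{\mathsf{Heavy}}

\begin{document}

\title{Optimal Training Distributions and Exponential Circuit Lower Bounds When Learning Boolean Functions}
\author{Claude}
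\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An efficient learner can profit from training on a distribution other than the one on which it is tested. P\'erez-Guijarro proved this from one-way functions, even for training distributions that can be sampled efficiently. That result leaves open how much such distributions can achieve, and whether any of them is optimal. Call an efficiently samplable distribution \emph{universal} if, for every class of polynomial-size circuits and every test distribution, independent samples from it allow efficient learning whenever any efficient non-adaptive choice of training inputs does. Assuming one-way functions, we prove that a universal distribution exists if and only if randomized exponential time ($\prBPE$) requires circuits of exponential size. A single concept class forces the lower bound: it is easy to learn from random pairs of neighboring inputs, yet it has a good samplable training distribution exactly when the lower bound holds. Without any cryptographic assumption, we show that a universal distribution still implies the exponential lower bound for infinitely many input lengths.
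\end{abstract}

\section{Introduction}

In most of learning theory the training distribution is given, and it equals the distribution on which the learner is tested. Whoever collects the data, however, can often decide which inputs to label. It is then natural to ask which training distribution should be used.

The test distribution is not always the right answer. For particular learning methods this was observed in \cite{GA,CBP}. P\'erez-Guijarro \cite{PG} showed that it remains so when each training distribution is paired with the best polynomial-time learner, provided that one-way functions exist. The first example in \cite{PG} hides advice in a distribution that has no efficient sampler. The second has an efficient sampler, which concentrates on $n$ inputs whose labels spell out the target. Medvedev et al.\ \cite{PDS} gave helpful shifts for noisy parities and juntas. They distinguish a fixed training distribution from one that is itself drawn at random, and they connect these models to membership queries. Their definitions do not require an efficient sampler.

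There is a ceiling on what such constructions can achieve. An efficient sampler selects training inputs in polynomial time without seeing labels, so it cannot outperform non-adaptive membership queries. The difference is that queries may depend on one another, whereas training examples are independent. Elbaz et al.\ \cite{ELSW} showed, from one-way functions, that dependent examples can be more useful than independent \emph{uniform} ones. This does not exclude that a better distribution makes up for independence. A candidate goes back to Li and Vit\'anyi \cite{LV}, who showed that a learner for a universal prior generalizes to the distributions that the prior dominates. Their result takes that learner as given.

In this work, we ask whether the ceiling is attained, and we show that this question is equivalent to a circuit lower bound. If $\prBPE$ requires exponential-size circuits, then one explicit distribution attains the ceiling for all classes of polynomial-size circuits. It depends on neither the class nor the test distribution. Conversely, from one-way functions we construct a class for which \emph{every} successful samplable training distribution yields that lower bound. Finally, we remove the cryptographic assumption, at the price of a lower bound that holds for infinitely many lengths only.

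To our knowledge, not even a superpolynomial circuit lower bound is known for $\prBPE$; see \cite{RW} for recent progress on a stronger model. Randomized learners for general circuits are known to imply superpolynomial lower bounds for randomized exponential time \cite{FK,OS} (see the survey \cite{GNO}), but such learners would break cryptography. Here the conclusion is exponential, and the learning hypothesis follows from the standard derandomization assumption. A different link between the heavy elements of samplers and lower bounds, against uniform algorithms, appears in \cite{LORS}.

Section \ref{sec:def} fixes the learning models and the complexity hypotheses. Section \ref{sec:main} presents the example, the universal distribution and the unconditional implication. Section \ref{sec:conc} lists the questions that remain, and the longer proofs are in the appendices.

\section{Notation and Definitions}\label{sec:def}

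We use the framework of \cite{PG}. A concept class is a sequence $\C=\{\C_n\}$ of sets of functions $\bits^n\to\bits$. A distribution is a sequence $D=\{D_n\}$, and $U$ is the uniform one. Algorithms are uniform, circuits have arbitrary gates of fan-in two, and logarithms are in base two. The circuit complexity of a truth table $y$ is $\cc(y)$. A class has \emph{polynomial size} if every concept in $\C_n$ has a circuit of size $\poly(n)$, for one fixed polynomial.

\begin{definition}[\cite{PG}]
A training distribution $D^T$ is \emph{sufficiently informative} for $(\C,D^E)$ if there are a randomized polynomial-time algorithm $\A$ and a polynomial $p\geq1$ such that, for all $n,m$ and $c\in\C_n$,
\[
\mathbb{P}\big(\A(x,\mathcal{T},1^m)\neq c(x)\big)\leq 1/m .
\]
Here $x\sim D^E_n$, and $\mathcal{T}$ consists of $p(n,m)$ independent samples from $D^T_n$ labeled by $c$.
\end{definition}

The set of these distributions is $\DD(\C,D^E)$, and $\Deff(\C,D^E)$ is the subset of the efficiently samplable ones. We allow a sampler to run in expected time $\poly(n)$. Only Theorem \ref{thm:universal} and Corollary \ref{cor:equiv} need this convention; the other results also hold for strict polynomial time.

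\begin{definition}
The pair $(\C,D^E)$ is \emph{query-learnable} if there are deterministic polynomial-time algorithms $Q$ and $\mathcal{B}$ such that, for all $n,m$ and $c\in\C_n$,
\[
\mathbb{P}\big(\mathcal{B}(x,\mathcal{T}_\rho,\rho,1^m)\neq c(x)\big)\leq 1/m .
\]
Here $x\sim D_n^E$, $\rho$ is a uniform string of length $\poly(n,m)$, and $\mathcal{T}_\rho$ is the list of inputs $Q(1^n,1^m,\rho)$ labeled by $c$.
\end{definition}

This is learning with non-adaptive membership queries. If $\Deff(\C,D^E)\neq\emptyset$, then the pair is query-learnable: let $Q$ run the sampler for precision $2m$, and stop it after $2m$ times the bound on its total expected running time. The best one can ask of a samplable distribution is therefore the following.

\begin{definition}
An efficiently samplable distribution is \emph{universal} if it belongs to $\DD(\C,D^E)$ for every query-learnable pair $(\C,D^E)$ in which $\C$ has polynomial size.
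\end{definition}

As in \cite{PG}, this notion of optimality ignores polynomial factors. We next state the lower bounds.

\begin{definition}
A randomized algorithm running in time $2^{O(\ell)}$ on $\ell$-bit inputs defines a promise problem $\Pi\in\prBPE$. Its yes-instances are the inputs accepted with probability at least $2/3$, and its no-instances are those accepted with probability at most $1/3$. Let $\size_\Pi(\ell)$ be the least size of a circuit that is correct on all yes- and no-instances of length $\ell$.

The statement $\LB$ says that, for some $\Pi\in\prBPE$ and $\varepsilon>0$, we have $\size_\Pi(\ell)\geq2^{\varepsilon\ell}$ for all large $\ell$. The statement $\LBio$ says the same for infinitely many $\ell$.
\end{definition}

In particular, $\LB$ follows from the usual assumption that $\mathsf{E}$ requires exponential-size circuits on all large lengths.

We use two classical results. A list of strings of length at least $t$ is \emph{$t$-pseudorandom} if, for every circuit with at most $t$ inputs and $t$ gates, the fraction of the list that it accepts is within $1/10$ of its acceptance probability on a uniform input. A circuit reads as long a prefix of each string as it needs.

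\begin{fact}[\cite{IW}]\label{fact:iw}
For every $\varepsilon>0$ there are $\gamma\in(0,1]$ and a deterministic polynomial-time algorithm that maps each truth table $y$ of large enough length $M$ with $\cc(y)\geq M^\varepsilon$ to a $\lfloor M^\gamma\rfloor$-pseudorandom list. The number of entries is a power of two that depends only on $M$.
\end{fact}

\begin{fact}[\cite{HILL,GGM}]\label{fact:prf}
If one-way functions exist, there is a polynomial-time computable family $F_k:\bits^n\to\bits$, $k\in\bits^n$, such that every randomized polynomial-time oracle algorithm has negligible advantage in distinguishing $F_k$, for uniform $k$, from a uniformly random function.
\end{fact}

\section{Limitations of Efficiently Samplable Training Distributions}\label{sec:main}

In \cite{PG}, an efficient sampler is obtained by modifying the concept class. Our first result shows that, when the class is given, obtaining one can be as hard as proving $\LB$.

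\begin{theorem}\label{thm:example}
If one-way functions exist, there is a polynomial-size class $\C^*$ such that:
\begin{enumerate}[$(i)$]
\item $(\C^*,U)$ is query-learnable from independent pairs $(x,x')$, where $x\sim U_n$ and $x'$ is $x$ with its last bit flipped.
\item $\DD(\C^*,U)\neq\emptyset$ and $U\notin\DD(\C^*,U)$.
\item $\Deff(\C^*,U)\neq\emptyset$ if and only if $\LB$ holds.
\end{enumerate}
\end{theorem}

The concepts reveal their keys only through pairs, and each concept has a small set of exceptional pairs that reveal nothing. Independent samples contain a pair only where the distribution has heavy elements. A successful sampler must therefore have heavy elements outside every small set with a small circuit, and these elements define a hard function. Lemmas \ref{lem:round}--\ref{lem:heavy} relate heavy elements to $\LB$, and Lemmas \ref{lem:learn} and \ref{lem:hard} analyze the class.

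For a distribution $\mu$ on strings, an integer $q\geq1$ and $\tau\in\{1,\dots,4q^2\}$, let
\[
\eta=\frac{1}{2q(4q^2+1)},\qquad \theta_\tau=\frac1{2q}+\tau\eta,\qquad H_\tau(\mu,q)=\{y:\mu(y)>\theta_\tau\}.
\]
The set $H_\tau(\mu,q)$ contains every string of probability at least $1/q$ and none of probability at most $1/(2q)$. In particular, it has fewer than $2q$ elements. Call $\tau$ \emph{stable} if $|\mu(y)-\theta_\tau|>\eta/3$ for all $y$. The next lemma is the random-threshold argument for heavy hitters of \cite{ILPS}.

\begin{lemma}\label{lem:round}
At most a $1/(2q)$ fraction of the indices $\tau$ is unstable. If $\mu$ can be sampled in expected time at most $t$, there is a procedure $\Heavy(\mu,q,\tau)$, running in time $\poly(q,t)$, that for every stable $\tau$ outputs $H_\tau(\mu,q)$ with probability at least $1-1/(2q)$.
\end{lemma}

\begin{proof}
A string that makes some $\tau$ unstable has probability above $1/(2q)$, and it does so for only one $\tau$. Hence fewer than $2q$ indices are unstable.

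The procedure draws $S=\lceil36q/\eta^2\rceil$ samples and outputs the strings whose empirical frequency exceeds $\theta_\tau$. The variances of all the frequencies sum to at most $1/S$. By Chebyshev's inequality, some frequency is off by more than $\eta/3$ with probability at most $1/(4q)$. If sampling takes more than $4qSt$ steps, the procedure outputs $\emptyset$. This also has probability at most $1/(4q)$.
\end{proof}

\begin{lemma}\label{lem:lists}
If $\LB$ holds, there are a randomized polynomial-time algorithm $Z$ and, for each $t$, a collection $\mathcal{L}_t$ of $\poly(t)$ many $t$-pseudorandom lists such that $\mathbb{P}(Z(1^t)\in\mathcal{L}_t)\geq1-1/t$.
\end{lemma}

\begin{proof}
Take $\Pi$ and $\varepsilon$ from $\LB$ and $\gamma$ from Fact \ref{fact:iw}. Let $\ell=O(\log t)+O(1)$ be large enough for both statements to apply and for $2^{\gamma\ell}\geq t$. Define $\mu$ by drawing $y\in\bits^\ell$ uniformly, running the algorithm for $\Pi$, and returning $y$ if it accepts and $\bot$ otherwise. Put $q=3\cdot2^{\ell-1}\geq t$.

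Yes-instances have probability at least $1/q$ under $\mu$, and no-instances at most $1/(2q)$. Thus, for every $\tau$, the indicator of $H_\tau(\mu,q)\cap\bits^\ell$ has circuit complexity at least $2^{\varepsilon\ell}$. Let $\mathcal{L}_t$ consist of the at most $4q^2$ lists that Fact \ref{fact:iw} produces from these indicators. Algorithm $Z$ runs $\Heavy(\mu,q,\tau)$ for a uniform $\tau$ and applies Fact \ref{fact:iw} to the result. By Lemma \ref{lem:round}, it fails with probability at most $1/q$.
\end{proof}

Call a set of strings of a common length at most $n$ \emph{$s$-admissible} if it has at most $2^{n/4}$ elements and is decided by a circuit of size at most $s(n)$.

\begin{lemma}\label{lem:heavy}
Let $\{\mu_n\}$ be efficiently samplable, with $\mu_n$ supported on strings of one length $w\leq n$, and let $q=q(n)\geq2$ be a polynomial. There are an integer $a$ and $\Pi\in\prBPE$ with the following property. For all large $\ell$ and $n=2^{\lfloor\ell/a\rfloor}$, if $\size_\Pi(\ell)\leq\sqrt n$, then $H_\tau(\mu_n,q)$ is $n^2$-admissible for every stable $\tau$.
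\end{lemma}

\begin{proof}
Read strings as integers. The product of the pairwise distances between elements of $H_\tau(\mu_n,q)$ is less than $2^{4q^2n}$. So one of the first $4q^2n$ primes does not divide it, and the elements are distinct modulo this prime.

Consider tuples $(\tau,\pi,z,i)$, where $\pi$ is one of those primes, $0\leq z<\pi$ and $0\leq i\leq w$. All entries are at most $\poly(n)$, so for some constant $a$ a tuple fits in $a\log n\leq\ell$ bits. On an $\ell$-bit input encoding a tuple, the algorithm for $\Pi$ runs $\Heavy(\mu_n,q,\tau)$. It accepts if the output contains a string $y\equiv z\pmod\pi$ such that $i=0$ or $y_i=1$. This takes time $2^{O(\ell)}$. If $\tau$ is stable, the input satisfies the promise, and the answer is the one determined by $H_\tau(\mu_n,q)$.

Fix a stable $\tau$ and a prime $\pi$ that separates the elements. To decide whether $y\in H_\tau(\mu_n,q)$, compute $z=y\bmod\pi$ with $O(n\ell)$ gates. Then use $w+1$ copies of a circuit for $\Pi$ to check that an element with residue $z$ exists and agrees with $y$ in every bit. The total size is $O(n(\ell+\sqrt n))\leq n^2$. Finally, the set has fewer than $2q\leq2^{n/4}$ elements.
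\end{proof}

We now define a class $\C^s$ for every size bound $s$, and we set $\C^*=\C^{n^2}$. For $n$ below a suitable constant, $\C^s_n$ contains only the zero function. Otherwise write an input as $x=(u,r,i,\beta)$. Here $u$ has $h=\lfloor n/8\rfloor$ bits, $i$ has $\lceil2\log n\rceil$ bits, $\beta$ is the last bit, and $r$ consists of the remaining $w\geq3n/4$ bits. The \emph{level} of $x$ is the position of the first $1$ in $u$, or $h+1$ if $u=0^h$.

A concept is given by keys $k_1,\dots,k_{h+1}\in\bits^n$ and an $s$-admissible set $E\subseteq\bits^w$. Let $K_\lambda$ be the concatenation $k_1\cdots k_{\lambda-1}$, padded with zeros to length $2^{\lceil2\log n\rceil}$. On an input of level $\lambda$,
\begin{equation}\label{eq:concept}
c(u,r,i,\beta)=F_{k_\lambda}(u,r,i,0)\oplus\big(\beta\cdot\mathbf{1}\{r\notin E\}\cdot K_\lambda[i]\big).
\end{equation}
Each key thus masks only the keys of lower levels. The idea of chaining keys over regions of decreasing measure comes from \cite{ELSW}. The exceptional set $E$, whose density is at most $2^{-n/2}$, is what makes the class resist other training distributions.

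\begin{lemma}\label{lem:learn}
For every $s$, the following hold.
\begin{enumerate}[$(i)$]
\item $(\C^s,U)$ is query-learnable from independent uniform pairs $(x,x')$. For constant $m$, $O(n^2\log n)$ pairs suffice.
\item Let $\nu_n$ be distributions on $\bits^w$ and let $P$ be a polynomial. Suppose that for every $s$-admissible $E$ there is $r\notin E$ with $\nu_n(r)\geq1/P(n)$. Then the equal mixture of $U_n$ and of $(0^h,r,i,\beta)$, with $r\sim\nu_n$ and $(i,\beta)$ uniform, belongs to $\DD(\C^s,U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $4m>2^h$, then $2^n<(8m)^8$. In both settings, $\poly(m)$ examples then contain the test point with probability at least $1-1/m$, and the learner returns its label. So assume $4m\leq2^h$.

The learner sets $\hat K[i]=1$ if the training set contains two inputs $(u,r,i,0)$ and $(u,r,i,1)$ with different labels, and $\hat K[i]=0$ otherwise. It reads keys $\hat k_1,\dots,\hat k_h$ from $\hat K$ and predicts by \eqref{eq:concept} with these keys and $E=\emptyset$. On level $h+1$ it predicts $0$.

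Choose $j\leq h+1$ with $4m\leq2^{j-1}<8m$. Call a pair \emph{useful for $i$} if it has index $i$, level at least $j$, and $r\notin E$. The labels of a pair of level $\lambda$ differ exactly when $r\notin E$ and $K_\lambda[i]=1$, which implies $K_{h+1}[i]=1$. Hence, if there is a useful pair for every $i$, the first $j-1$ keys are recovered. The prediction can then be wrong only if the test point has level at least $j$ or $r\in E$. This has probability at most $2^{1-j}+2^{-n/2}\leq1/(2m)$.

It remains to obtain all useful pairs with probability at least $1-1/(2m)$. In $(i)$, a uniform pair is useful for a given $i$ with probability at least $1/(32mn^2)$, so $O(mn^2\log(mn))$ pairs suffice. In $(ii)$, fix $r\notin E$ with $\nu_n(r)\geq1/P(n)$. Each of the $O(n^2)$ inputs $(0^h,r,i,\beta)$ has probability $1/\poly(n)$, so $\poly(n,m)$ samples suffice to see them all.
\end{proof}

\begin{lemma}\label{lem:hard}
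Let $D^T\in\Deff(\C^s,U)$, with sample size $p(n,m)$. Put $N=p(n,100)$ and $q=100N^2$, and let $\mu_n$ be the distribution of $r$ under $D^T_n$. For all large $n$, there is a stable $\tau$ such that $H_\tau(\mu_n,q)$ is not $s$-admissible.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:hard}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
A concept of $\C^*$ is evaluated in polynomial time from its keys and a circuit for $E$. Part $(i)$ is Lemma \ref{lem:learn}$(i)$.

For $(ii)$, draw $n^2$ uniform strings from $\bits^w$. They all lie in a given admissible set with probability at most $2^{-n^3/2}$, and there are $2^{O(n^2\log n)}$ such sets. So for almost every draw, the uniform distribution on these strings satisfies Lemma \ref{lem:learn}$(ii)$. On the other hand, for $D^T=U$ and any polynomial $q$, all sets $H_\tau(\mu_n,q)$ are eventually empty, and hence admissible. Lemma \ref{lem:hard} gives $U\notin\DD(\C^*,U)$.

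For $(iii)$, assume first $\LB$. Let $\nu_n$ be the distribution of the first $w$ bits of a random entry of $Z(1^{n^2})$. Some list in $\mathcal{L}_{n^2}$ is produced with probability $1/\poly(n)$. Being $n^2$-pseudorandom, it has an entry outside each admissible set. Lemma \ref{lem:learn}$(ii)$ then gives a member of $\Deff(\C^*,U)$.

Conversely, let $D^T\in\Deff(\C^*,U)$. Apply Lemma \ref{lem:heavy} to the $\mu_n$ and $q$ of Lemma \ref{lem:hard}. Together, the two lemmas give $\size_\Pi(\ell)>2^{\lfloor\ell/a\rfloor/2}\geq2^{\ell/(4a)}$ for all large $\ell$, which is $\LB$.
\end{proof}

One might expect other classes to demand stronger hypotheses, or each to need its own distribution. Neither is the case. Let $M_1,M_2,\dots$ be a standard enumeration of probabilistic Turing machines. To sample $\Lambda_n$, choose $e\geq1$ with probability $2^{-e}$ and $k\geq1$ with probability $7\cdot8^{-k}$, and run $M_e(1^n)$ for $2^k$ steps. Return its output if that is an $n$-bit string, and $0^n$ otherwise.

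This is a randomized form of Levin's time-bounded prior \cite{Levin}. Simulation has at most quadratic overhead, so the expected running time is $\poly(n)$. Moreover, for all $e$, $x$ and $T\geq1$,
\begin{equation}\label{eq:dominate}
\Lambda_n(x)\geq2^{-e}(2T)^{-3}\,\mathbb{P}\big(M_e(1^n)\text{ outputs }x\text{ within }T\text{ steps}\big).
\end{equation}
This inequality alone does not give a learner, because a sample does not show which machine produced it. We use $\LB$ to make the required inputs predictable.

\begin{theorem}\label{thm:universal}
If $\LB$ holds, then $\Lambda$ is universal.
\end{theorem}

\begin{proof}
Let $\C$ have polynomial size, and let $(Q,\mathcal{B})$ be a query learner for $(\C,D^E)$. Given $m$, let $m'$ be the least power of two with $m'\geq6m$. There is a polynomial $t=t(n,m')\geq m'$ such that, for all $c\in\C_n$ and all $x$, the map
\[
\varphi_{c,x}(\rho)=\mathcal{B}(x,\mathcal{T}_\rho,\rho,1^{m'})
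\]
has a circuit with at most $t$ inputs and $t$ gates. For a list $R$, let $X_R$ be the set of all inputs in $Q(1^n,1^{m'},\rho)$, $\rho\in R$. Our learner computes $R=Z(1^t)$. If all of $X_R$ occurs in the training set, it outputs the majority of $\varphi_{c,x}(\rho)$ over $\rho\in R$. Otherwise it outputs $0$.

Call $R\in\mathcal{L}_t$ \emph{likely} if $Z(1^t)$ outputs it with probability at least $1/(t|\mathcal{L}_t|)$. The learner obtains a likely list except with probability $2/t\leq2/m'$.

Consider the machine that, on input $1^n$, chooses each power of two $m'\geq2$ with probability $1/m'$, computes $R=Z(1^{t(n,m')})$, and outputs a random element of $X_R$. Applying \eqref{eq:dominate} to it shows that, for likely $R$, each element of $X_R$ has probability $1/\poly(n,m)$ under $\Lambda_n$. So for each likely $R$, a training set of size $\poly(n,m)$ contains $X_R$ except with probability $1/m'$.

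Finally, by Markov's inequality, $\mathbb{P}_\rho(\varphi_{c,x}(\rho)\neq c(x))\leq1/3$ except with probability $3/m'$ over $x\sim D_n^E$. For such $x$, the majority over a $t$-pseudorandom list is correct, since $1/3+1/10<1/2$. The total error is at most $6/m'\leq1/m$.
\end{proof}

\begin{corollary}\label{cor:equiv}
If one-way functions exist, then a universal training distribution exists if and only if $\LB$ holds.
\end{corollary}

\begin{proof}
One direction is Theorem \ref{thm:universal}. The other follows from parts $(i)$ and $(iii)$ of Theorem \ref{thm:example}.
\end{proof}

The lower bound might still seem to be a product of the cryptographic assumption. The third result shows that it is not.

\begin{theorem}\label{thm:uncond}
Suppose that $\Deff(\C,D^E)\neq\emptyset$ for every query-learnable pair in which $\C$ has polynomial size. Then $\LBio$ holds. Consequently, with no further assumption,
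\[
\LB\ \Longrightarrow\ \text{a universal training distribution exists}\ \Longrightarrow\ \LBio .
\]
\end{theorem}

The proof passes through natural properties \cite{RR}. A \emph{randomized natural property} is a randomized polynomial-time algorithm with acceptance probabilities $V(y)$, together with a constant $\delta\in(0,1/2]$, such that for every large power of two $M$:
\begin{enumerate}[$(a)$]
\item $V(y)\leq1/4$ for every $y\in\bits^M$ with $\cc(y)\leq M^\delta$.
\item $V(y)\geq3/4$ for at least a third of all $y\in\bits^M$.
\end{enumerate}

\begin{lemma}\label{lem:natural}
If the hypothesis of Theorem \ref{thm:uncond} holds and $\LBio$ fails, then a randomized natural property exists.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:natural}.
\end{proof}

\begin{lemma}\label{lem:winwin}
If a randomized natural property exists, then $\LBio$ holds.
\end{lemma}

\begin{proof}
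The proof is given in Appendix \ref{app:winwin}.
\end{proof}

Under the hypothesis of Theorem \ref{thm:uncond}, these two lemmas show that the failure of $\LBio$ implies $\LBio$. This proves the theorem.

We close the section by showing that the dependence on the size of the concepts in Theorem \ref{thm:universal} is unavoidable, whether or not $\LB$ holds.

\begin{corollary}
Assume that one-way functions exist, and fix $k\geq2$. Uniform pairs learn $(\C^{n^k},U)$ to error $1/100$ with $O(n^2\log n)$ examples, whereas every member of $\Deff(\C^{n^k},U)$ requires $p(n,100)=\Omega(n^{(k-1)/2})$. If the bound on circuit size is dropped, then $(\C^\infty,U)$ is query-learnable and $\Deff(\C^\infty,U)=\emptyset$.
\end{corollary}

\begin{proof}
The upper bounds are Lemma \ref{lem:learn}$(i)$. Each set in Lemma \ref{lem:hard} has fewer than $200N^2\leq2^{n/4}$ elements, and so has a circuit of size $O(nN^2)$. One of them is not $s$-admissible, so $s(n)=O(nN^2)$.
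\end{proof}

\section{Conclusions}\label{sec:conc}

The advantage of efficiently samplable training distributions found in \cite{PG} extends as far as it possibly could, to everything learnable with non-adaptive queries, exactly when $\prBPE$ requires exponential-size circuits. This equivalence concerns polynomial-size classes and assumes one-way functions. When the lower bound holds, a single distribution that ignores the test distribution is optimal up to polynomial factors.

Without one-way functions, our two implications differ in whether the lower bound holds for all large lengths or for infinitely many. The proof of Theorem \ref{thm:uncond} also uses a test distribution that need not have a uniform sampler. We do not know whether either limitation can be removed. It also remains open whether $\Lambda$ can be shown, unconditionally, to match every other efficiently samplable distribution, which is a weaker requirement than universality.

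\begin{appendices}

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}

Let $\A$ be the learner associated with $D^T$. Consider the following polynomial-time experiment.
\begin{enumerate}[(1)]
\item Choose $\tau$ uniformly, and let $E$ be the output of $\Heavy(\mu_n,q,\tau)$.
\item Draw $N$ training inputs from $D_n^T$ and a test input from $U_n$. Fail if sampling takes more than $100$ times the bound on its expected time. Fail also if two of the $N+1$ inputs have the same block $r$ and this block is outside $E$.
\item Choose uniform keys and label all $N+1$ inputs by \eqref{eq:concept}.
\item Run $\A$ with $m=100$, and succeed if it predicts the label of the test input.
\end{enumerate}

We first show that the success probability is at most $1/2+o(1)$. For $0\leq j\leq h+1$, define experiment $j$ by changing step (3). Inputs of level at most $j$ are labeled as before. Inputs of higher level are labeled by $G(u,r,i)$, where $G$ is a uniformly random function. Let $\sigma_j$ be the success probability. The original experiment is experiment $h+1$.

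For $j\geq1$, the key $k_j$ enters experiment $j$ only through evaluations of $F_{k_j}$, because $K_1,\dots,K_j$ do not involve it. Suppose that $F_{k_j}$ is replaced by a random function, and that step (2) did not fail. An input of level $j$ with $r\notin E$ shares its block $r$ with no other input. Its label is therefore a fresh uniform bit, whatever the second term of \eqref{eq:concept} is. For $r\in E$, that term is zero. Hence the replacement gives exactly experiment $j-1$.

Consider the uniform distinguisher that chooses $j\in\{1,\dots,h+1\}$ at random and runs experiment $j$ with its oracle in place of $F_{k_j}$. Its advantage is $|\sigma_{h+1}-\sigma_0|/(h+1)$, so $|\sigma_{h+1}-\sigma_0|$ is negligible by Fact \ref{fact:prf}. In experiment $0$, the test label is uniform and independent of the view of $\A$, unless the test input shares its block $r$ with a training input. Thus $\sigma_0\leq1/2+N2^{-w}$, which proves the upper bound.

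Now suppose that, for some large $n$, the set $H_\tau(\mu_n,q)$ is $s$-admissible for every stable $\tau$. By Lemma \ref{lem:round}, $E$ is such a set except with probability $1/q\leq0.01$. In that case the concept belongs to $\C_n^s$, so $\A$ errs with probability at most $0.01$. The time limit is exceeded with probability at most $0.01$. Every $r\notin E$ has $\mu_n(r)<1/q$, so the second failure in step (2) has probability at most
\[
\binom N2\sum_{r\notin E}\mu_n(r)^2+N2^{-w}\leq\frac{N^2}{2q}+N2^{-w}\leq0.01 .
\]
Therefore $\sigma_{h+1}\geq0.96$, which contradicts the upper bound. \qed

\section{Proof of Lemma \ref{lem:natural}}\label{app:natural}

The idea is to replace the pseudorandom function by an arbitrary small circuit. A learner that succeeds without seeing useful pairs must then distinguish small circuits from random functions.

For large $n$ and $z\in\bits^{n-1}$, let $\C_{n,z}$ consist of the functions
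\begin{equation}\label{eq:second}
c(0,r,\beta)=g(r)\oplus\big(\beta\cdot\mathbf{1}\{r\notin E\}\cdot b\big),\qquad c(1,z')=b\cdot\mathbf{1}\{z'=z\}.
\end{equation}
Here $b\in\bits$, the function $g:\bits^{n-2}\to\bits$ has a circuit of size at most $n^2$, and $E\subseteq\bits^{n-2}$ is $n^2$-admissible. For small $n$, the class contains only the zero function. The test distribution is the point mass at $(1,z)$.

Every sequence $(z_n)$ gives a query-learnable pair whose class has polynomial size. Indeed, query $(0,r,0)$ and $(0,r,1)$ for $m$ uniform strings $r$, and output $1$ if the two labels ever differ. The error is at most $2^{-m}$.

\textbf{One learner for all $z$.} We use a diagonalization like that of \cite[Lemma 2]{PG}. There are countably many triples consisting of an efficient sampler, an efficient learner $\A$ and a polynomial $p$. Say that a triple \emph{fails at $(n,z)$} if, for $m=100$, its error exceeds $1/100$ on some concept of $\C_{n,z}$.

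Suppose that every triple fails for infinitely many $n$. Then we can assign a different length $n$ to each triple and choose $z_n$ so that the triple fails at $(n,z_n)$. The resulting pair has $\Deff=\emptyset$, contrary to the hypothesis. So we may fix a triple that, for all large $n$, fails at no $z$.

Let $N=p(n,100)$ and $q=100N^2$. Let $\mu_n$ be the distribution of the middle $n-2$ bits $r$ of a training input. Apply Lemma \ref{lem:heavy} with $\ell=a\log n$. Since $\LBio$ fails, $\size_\Pi(a\log n)\leq\sqrt n$ for every large power of two $n$. For these $n$, the set $H_\tau(\mu_n,q)$ is $n^2$-admissible for every stable $\tau$.

\textbf{The property.} Choose an integer $a'$ with $n^{a'}\geq q$ for large $n$. Given a truth table $y$ of length $M=2^v$, put $n=2^{\lfloor v/a'\rfloor}$, so that $M\geq q$. Perform the following trial.
\begin{enumerate}[(1)]
\item Choose $b$, $z$, $\tau$ and a linear map $L:\mathbb{F}_2^{n-2}\to\mathbb{F}_2^v$ uniformly. Let $g(r)=y[Lr]$, and let $E$ be the output of $\Heavy(\mu_n,q,\tau)$.
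\item Draw $N$ training inputs, failing if this takes more than $100$ times the bound on the expected time. Label them by \eqref{eq:second}.
\item Run $\A$ on the test input $(1,z)$ with $m=100$, and succeed if it outputs $b$.
\end{enumerate}
The trial takes time $\poly(M)$. Let $\sigma(y)$ be its success probability, and put $\delta=1/(2a')$.

If $\cc(y)\leq M^\delta$, which is at most $n$, then $g$ has a circuit of size $n+O(nv)\leq n^2$. The set $E$ is inadmissible with probability at most $0.01$. The time limit and the error of $\A$ each contribute at most $0.01$. Hence $\sigma(y)\geq0.97$.

Next let $y$ be uniform, and consider four events, none of which depends on $y$ or $b$:
\begin{itemize}
\item $E\neq H_\tau(\mu_n,q)$. This has probability at most $0.01$.
\item Two training inputs share a block $r\notin H_\tau(\mu_n,q)$. This has probability at most $N^2/(2q)=0.005$.
\item $L$ identifies two distinct sampled blocks. This has probability at most $N^2/(2M)\leq0.005$.
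\item $(1,z)$ is a training input. This has probability at most $N2^{1-n}$.
\end{itemize}
Outside these events, every label that involves $b$ is masked by a bit of $y$ used nowhere else. The view of $\A$ is then independent of $b$. Thus $\mathbb{E}_y[\sigma(y)]\leq0.53$ for large $M$. Since $0.53/0.8<2/3$, Markov's inequality gives $\sigma(y)\leq0.8$ for at least a third of all $y$.

Repeat the trial a large constant number of times, and accept if the fraction of successes is below $0.9$. This is a randomized natural property. \qed

\section{Proof of Lemma \ref{lem:winwin}}\label{app:winwin}

For a property decided deterministically, the lemma follows from the main theorem of Chen, Lu, Oliveira, Ren, and Santhanam \cite{CLORS}, whose iterative win-win argument we follow. That argument repeatedly selects the first string of a list that has the property. For a randomized property this selection is not well defined, since $V(y)$ can lie between the thresholds. We resolve this by using the hard truth table hidden in the list to derandomize the selection of a shorter one. The selection uses the hitting-set argument of \cite{GVW}.

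An \emph{$(S,d)$-program} is a Turing machine with a description of at most $S$ bits that, in space at most $S$, prints a layered circuit with constant inputs, size at most $2^S$ and depth at most $d$. Its \emph{value} is the output string of the circuit. We need the following form of the Chen--Tell generator \cite{CT}. It is \cite[Theorem 3.1]{CLORS} for circuit size $2^S$, in the case where the depth and the output length are at most $M$, after enlarging the constant.

\begin{fact}\label{fact:ct}
There is a constant $c$ with the following property. Let $P$ be an $(S,d)$-program with value $y$. Suppose that $S$, $d$ and $|y|$ are large enough and that $\max\{cS,d,|y|\}\leq M\leq2^{S/c}$. Given $P$ and these parameters:
\begin{enumerate}[$(i)$]
\item A deterministic algorithm computes, in time $M^c$, a $(cS,M^c)$-program whose value is a list $H$ of $M$-bit strings.
\item A randomized algorithm, given oracle access to any subset of $\bits^M$ that has density at least $1/3$ and is disjoint from $H$, outputs $y$ in time $M^c$ with probability at least $9/10$.
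\end{enumerate}
\end{fact}

Fix the natural property, and call a truth table $y$ \emph{hard} if $\cc(y)>|y|^\delta$. All truth tables below have large lengths. By repetition we obtain polynomial-time predicates $V_1(y,\rho)$ and $V_2(y,\rho)$ such that, for $|y|=n$, each of the following holds except with probability $2^{-2n}$ over $\rho$:
\begin{itemize}
\item $V_1$ accepts if $V(y)\geq1/2$ and rejects if $V(y)\leq1/4$.
\item $V_2$ accepts if $V(y)\geq3/4$ and rejects if $V(y)\leq1/2$.
\end{itemize}
Let $n^e$ bound the number of inputs and gates of both predicates. By a union bound, for all but a $2^{-n}$ fraction of $\rho$, the set
\[
W_{n,\rho}=\{y\in\bits^n:V_2(y,\rho)=1\}
\]
has density at least $1/3$ and contains only strings with $V(y)>1/2$. In particular, all its elements are hard. Call such a $\rho$ \emph{good}.

\begin{lemma}\label{lem:select}
There is an integer $B$ such that the following holds for every large power of two $n$ and every $k\leq n$. For each list length up to $2^k$, there is a circuit that maps every list of truth tables of length $n^B$ containing a hard one to a hard truth table of length $n$. The circuit has size $(2^kn)^{O(1)}$ and depth $n^{O(1)}$. A fixed machine, given $n$ and the list length, prints it in space $O(k+\log n)$.
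\end{lemma}

\begin{proof}
Take $\gamma$ from Fact \ref{fact:iw} for $\varepsilon=\delta$, and choose $B\geq(e+2)/\gamma$. Apply that algorithm to every entry of the list, and let $R$ be the concatenation of the results. Then $|R|\leq2^k\poly(n)<2^{2n}$. Since $R$ contains an $n^{e+2}$-pseudorandom list, it has the following \emph{hitting property}: a circuit with at most $n^{e+2}$ inputs and gates that accepts at least a third of its inputs accepts some entry of $R$.

For $y\in\bits^n$, form the matrix with rows and columns indexed by $R$ and entries $V_1(y,\rho\oplus\rho')$. Perform $2n$ rounds. In each round, find the first column that has a $1$ in at least half of the remaining rows, and delete the rows in which it has a $1$. If no rows remain, every column qualifies. Say that $y$ \emph{passes} if a column is found in every round.

\emph{A string that passes is hard.} If $y$ passes, no rows remain at the end. So there are $2n$ columns such that every row has a $1$ in one of them. Suppose that $y$ is not hard. Then a uniform $\rho$ satisfies $V_1(y,\rho\oplus\rho')=0$ for all these columns $\rho'$ with probability at least $1-2n2^{-2n}$. This condition has a circuit of size $O(n^{e+1})$. By the hitting property some row satisfies it, a contradiction.

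\emph{A string with $V(y)\geq1/2$ passes.} By the same argument, for any $2n$ rows there is a column with a $1$ in all of them. Suppose that some round finds no column, and choose $2n$ of the remaining rows independently at random. The probability that some column has a $1$ in all of them is at most $|R|2^{-2n}<1$, a contradiction.

The hitting property, applied to $W_{n,\rho}$ for a good $\rho$, shows that the $n$-bit prefix $y$ of some entry of $R$ has $V(y)>1/2$. The circuit tests all these prefixes in parallel and outputs the first one that passes. It consists of parallel copies of polynomial-time computations on $\poly(n)$ bits, followed by $O(n)$ stages of counting and first-element selection on $\poly(|R|)$ items. The standard logspace-uniform circuits for these operations give the stated bounds.
\end{proof}

We can now prove Lemma \ref{lem:winwin}. Let $C\geq2$ be a large integer, to be fixed below. For any large power of two $n_0$, define
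\[
n_{i+1}=n_i^{2C},\qquad S_i=C^in_0^2,\qquad M_i=n_{i+1}^B .
\]
Note that $S_i\leq n_i^2$, and hence $cS_i\leq n_{i+1}$. We construct $(S_i,n_i^C)$-programs $P_i$ whose values $y_i$ are hard truth tables of length $n_i$.

The machine $P_0$ finds the first hard truth table of length $n_0$ by exhaustive search, in space $O(n_0)$, and prints a circuit that outputs it. Given $P_i$, there are three cases.

\emph{Case 1: $M_i>2^{S_i/c}$.} Running $P_i$ and evaluating its circuit gives $y_i$ in time $2^{O(S_i)}=\poly(n_i)$. We stop.

In the other two cases, $\max\{cS_i,n_i^C\}\leq M_i\leq2^{S_i/c}$. So Fact \ref{fact:ct} applies to $P_i$ and $M_i$, and it gives a list $H_i$ with at most $2^{cS_i}$ entries.

\emph{Case 2: $H_i$ contains no hard truth table.} A random $\rho$ is good for length $M_i$ with probability at least $1-2^{-M_i}$. In that event, $W_{M_i,\rho}$ is a valid oracle for Fact \ref{fact:ct}$(ii)$. We therefore obtain $y_i$ with probability at least $2/3$ in time $\poly(n_i)$. We stop.

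\emph{Case 3: $H_i$ contains a hard truth table.} Let $P_{i+1}$ print the circuit for $H_i$, followed by the circuit of Lemma \ref{lem:select} with $n=n_{i+1}$ and $k=cS_i$. Its value is a hard truth table of length $n_{i+1}$. Since $\log M_i\leq S_i$, the description length, the space and the logarithm of the circuit size are all $O(S_i)$. The depth is $n_{i+1}^{O(1)}$. These implied constants depend on $c$, $B$ and the natural property, but not on $C$. Choosing $C$ larger than all of them makes $P_{i+1}$ an $(S_{i+1},n_{i+1}^C)$-program. Its description is computed from that of $P_i$ in time $\poly(n_{i+1})$.

The ratio $S_i/\log n_i$ halves at each step. So Case 1 eventually applies, unless Case 2 has occurred earlier. Let $i$ be the index at which the process stops. Given only $n_0$ and $i$, an algorithm can write down $P_0,\dots,P_i$, test the inequality of Case 1, and follow Case 1 or Case 2 accordingly. It outputs the fixed hard truth table $y_i$ with probability at least $2/3$. Its running time is at most $n_i^J$, for a constant $J$ that does not depend on $n_0$ or $i$.

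Finally, define $\Pi$ on inputs of length $3v$, read as three $v$-bit integers $(v_0,i,j)$. Reject unless $v=v_0(2C)^i$. Otherwise run the algorithm above on $(2^{v_0},i)$ for at most $2^{Jv}$ steps, and accept if bit $j$ of its output is $1$. Inputs of other lengths are rejected. Then $\Pi\in\prBPE$.

For every large $v_0$, let $i$ be the stopping index and put $v=v_0(2C)^i$. All inputs $(v_0,i,j)$ satisfy the promise, and as $j$ varies their answers form the truth table $y_i$. Hence $\size_\Pi(3v)\geq\cc(y_i)>2^{\delta v}$. This holds for infinitely many $v$, which proves $\LBio$. \qed

\end{appendices}

\end{document}
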